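# The Price of Approximate Greedy Actions in Linear MDPs with a Retrained Black-Box Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous actions, value-based reinforcement learning finds greedy actions with an inexact optimizer, often started from an actor that is retrained as data arrive. A recent regret analysis of Langevin Thompson sampling charges the optimizer's error once per step. We determine when this accounting is valid for a black-box optimizer.

The learner plays $K$ episodes in an exactly linear MDP of dimension $d\ge 6$ and horizon $H\ge3$. It sees features only through at most $N$ calls to an optimizer with relative error $\varepsilon\le 1/16$. At each stage the optimizer has a hidden $b$-bit state, which may be reset adversarially whenever the agent reaches that stage. For known $\varepsilon,b$ and $N\ge (KH)^6$, we prove that the minimax expected regret is
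$$\min\Big\{KH,\ \varepsilon H^2\Big(K+\frac{d\,\sqrt{K\min(b,K)}}{\sqrt{\min(d,\ln N)}}\Big)\Big\},$$
up to logarithmic factors in $d,H,K$ and an additive term $d^{3/2}H^2\sqrt K$. With polynomially many calls, the error is therefore not amplified when $b\le K/d^2$, and it is amplified by a factor $d$ when $b\ge K$.

## 1 Introduction

In a continuous action space, the maximum in the Bellman backup is computed approximately. *Practical ε-Exploring Thompson Sampling for Reinforcement Learning with Continuous Controls* (Anonymous; henceforth PETS) extends the analysis of LMC-LSVI (Ishfaq et al., 2024) to this situation. Its Proposition C.3 uses a Polyak–Łojasiewicz (PL) condition to bound the error of each maximization by $d^{3/2}H/\sqrt K$. Its Theorem C.10 sums these errors over the $T=KH$ steps and states a regret of order
$$R_0:=d^{3/2}H^{3/2}\sqrt T=d^{3/2}H^2\sqrt K .$$

PETS also reports, in its Appendix B.3, that the maximization works better when started from the base learner's action. That learner is trained on the replay buffer, so the errors of the maximization can depend on the transitions being fitted. The concentration step of the analysis (Lemma C.5) does not address this dependence. It is stated for exact values, while the regression uses approximate ones.

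We ask how far the additive accounting can be extended, by any algorithm, when all that is known about the optimizer is its accuracy. The answer depends on the number $b$ of bits that retraining can change. Table 1 lists the main cases.

| Size of the optimizer's state | Number of calls $N\ge T^6$ | Cost of relative error $\varepsilon$ |
|---|---|---|
| $b\le K/d^2$, including a fixed optimizer | any | $\varepsilon H^2K$ |
| $K/d^2\le b\le K$ | polynomial in $d,T$ | $d\,\varepsilon H^2\sqrt{bK}$ |
| $b\ge K$ | polynomial in $d,T$ | $d\,\varepsilon H^2K$ |
| $b\ge K$ | at least $e^d$ | $\sqrt d\,\varepsilon H^2K$ |

*Table 1: Minimax regret in the model of Section 3, for $d\ge6$, $H\ge3$ and $\varepsilon\le1/16$. Entries are capped at $T$ and hold up to logarithmic factors and an additive $R_0$.*

Suppose the calls are polynomially many and $K\ge d^5H^2$. Then the tolerance of PETS supports the rate $R_0$ when $b\le K/d^2$. When $b\ge K$, the same tolerance forces regret $\tilde\Omega(d^{5/2}H^{3/2}\sqrt T)$ on every learner.

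This does not refute Theorem C.10 under its PL hypothesis, which we do not impose. It shows that the accuracy guarantee drawn from that hypothesis cannot by itself yield the theorem.

## 2 Related Work

**Error amplification.** The closest lower bounds concern misspecified features. Du et al. (2020) and Lattimore et al. (2020) show that a uniform approximation error is amplified by about $\sqrt d$ in bandits, and the latter give a matching upper bound. We use their near-orthogonality idea. Our MDP, however, has no misspecification, and the amplification reaches $d$. The second factor $\sqrt d$ comes from a hidden extreme point, a device from oracle lower bounds in convex geometry (Brieden et al., 2001).

**Optimization oracles.** Greedy-action oracles are used by Zhu et al. (2022) for contextual bandits and by Tkachuk et al. (2023) for planning. Ryu et al. (2020) study approximate maximization in continuous-action Q-learning. We know of no earlier regret lower bound in terms of the description length of the optimizer.

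**Adaptivity.** A $b$-bit choice can bias an average of $K$ samples by order $\sqrt{b/K}$ (Dwork et al., 2015; Russo and Zou, 2016). Our lower bound needs more than a bias, because it must hide a signal from every statistic of the transcript. For this we use rejection sampling from a random codebook, as in channel simulation (Harsha et al., 2010).

**Randomized exploration.** Our upper bound follows the analysis of Jin et al. (2020) and the maximum over perturbed value functions of Ishfaq et al. (2021). Kitamura et al. (2026) study a related rescaled maximum of absolute perturbations in linear bandits.

## 3 Setting and Main Results

Consider an episodic MDP with horizon $H$, compact action sets $\mathcal A(x)$, and features $\phi(x,a)\in\mathbb R^d$ that are continuous in $a$, with $\|\phi\|\le1$. The MDP is linear:
$$r_h(x,a)=\langle\phi(x,a),\theta_h\rangle\in[0,1],\qquad \mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,$$
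where $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. All maps are assumed measurable. We write $\mathbb P_hf(x,a)$ for the mean of $f$ at the next state, and $V_h^*,Q_h^*,\pi^*$ for the optimal values and policy. The initial state $x_1^k$ may depend on earlier episodes, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^*(x_1^k)-\sum_{h=1}^H r_h(x_h^k,a_h^k)\Big].$$

**Definition 3.1 (Approximate maximizer).** A map $O(x,w)\in\mathcal A(x)$ is an *$\varepsilon$-maximizer* if, for every $x$ and $w\in\mathbb R^d$, the function $f(a)=\langle w,\phi(x,a)\rangle$ satisfies
$$\max f-f(O(x,w))\le\varepsilon\,(\max f-\min f).$$

Gradient ascent on a smooth PL objective gives a guarantee of this form from any starting point. The error is relative because an absolute error could be removed by scaling up $w$. For $f$ with values in $[0,H]$, the absolute error is at most $\varepsilon H$.

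**Definition 3.2 (Retrained optimizer).** An *$(\varepsilon,b)$-optimizer* consists of an update rule and, for each stage $h$, a list $(O_{h,\psi})_\psi$ of at most $2^b$ $\varepsilon$-maximizers. Both are fixed before learning and may depend on the MDP. As soon as the agent reaches a state at stage $h$, the rule chooses the active index $\psi_h$ as a randomized function of the states and actions so far.

One may think of $\psi_h$ as the weights of the actor that initializes the search. The case $b=0$ is a fixed optimizer.

The learner observes states and rewards. At any time it may *call* the optimizer with a visited state $x_h^\tau$ and a vector $w$. It then receives the feature $\phi(x_h^\tau,O_{h,\psi_h}(x_h^\tau,w))$. It acts by choosing one of the answers obtained at the current state. It has no other access to $\phi$ or to $\psi_h$, and it makes at most $N$ calls in total. Algorithm 2 of PETS has this form when its inner maximization is treated as the black box.

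Throughout, $c,C,C_0$ are positive universal constants, $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$, and
$$\iota=\ln(dT),\qquad \bar b=\min(b,K),\qquad D=\frac{d}{\sqrt{\min(d,\ln N)}} .$$

**Theorem 3.3 (Lower bound).** Let $d\ge6$, $H\ge3$, $0<\varepsilon\le1/16$, $N\ge T$ and $b\ge25\ln T$. For every learner there are a linear MDP with a fixed initial state and an $(\varepsilon,b)$-optimizer such that
$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ c\min\Big\{T,\ \varepsilon H^2\Big(K+\frac{D\sqrt{K\bar b}}{\ln T}\Big)\Big\}-1 .$$
For every $b\ge0$, the bound holds with the term containing $D$ removed.

**Theorem 3.4 (Upper bound).** Let $H\ge3$, $0\le\varepsilon\le1/2$, $b\ge0$ and $N\ge T^6$. Given these parameters, Algorithm 1 makes at most $N$ calls. For every linear MDP and every $(\varepsilon,b)$-optimizer,
$$\mathbb E\,\mathrm{Regret}(K)\ \le\ C\iota^{3/2}R_0+4\varepsilon H^2K+C\sqrt\iota\,\varepsilon H^2D\sqrt{K\bar b}.$$

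**Corollary 3.5.** Let $d\ge6$, $H\ge3$, $0<\varepsilon\le1/16$, $b\ge0$ and $N\ge T^6$. The minimax expected regret $\mathcal R$ satisfies
$$\mathcal R+R_0=\tilde\Theta\Big(R_0+\min\big\{T,\ \varepsilon H^2(K+D\sqrt{K\bar b})\big\}\Big).$$
If moreover $N\le(dT)^{O(1)}$, $K\ge d^5H^2$ and $\varepsilon=d^{3/2}/\sqrt K$, then
$$\mathcal R+R_0=\tilde\Theta\Big(R_0\max\big\{1,\ d\sqrt{\bar b/K}\big\}\Big).$$

*Proof.* Combine the two theorems with $\mathcal R\le T$. When $b<25\ln T$, the term containing $D$ is $\tilde O(R_0)$ because $D\le d$. For the second claim, use $D=\tilde\Theta(d)$, $\varepsilon H^2K=R_0$ and $dR_0\le T$. ∎

The last choice of $\varepsilon$ corresponds to the tolerance of PETS. As with misspecification bounds, the separation is informative when $\ln T$ is small compared with a power of $d$.

## 4 Lower Bound

In this section, we construct an MDP with a hidden action $u$. Every action that the learner can find carries a weak signal about $u$, and the optimizer uses its permitted error to erase that signal.

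We use the parameters
$$d'=d-3,\qquad n=\Big\lfloor \frac{H-1}2\Big\rfloor\ge \frac H4,\qquad \alpha=\frac1{4n},\qquad I=8T^3,\qquad L=\ln I\le5\ln T,$$
$$\rho=\min\Big\{1,\sqrt{\tfrac{2(L+\ln N)}{d'}}\Big\},\qquad \rho'=\sqrt{\tfrac{2L}{d'}},\qquad \sigma=\frac1{16\sqrt L},\qquad \gamma=\min\Big\{1,\frac{\varepsilon\sigma}{\alpha\rho\rho'}\sqrt{\frac{\bar b}K}\Big\}.$$

### 4.1 MDP Details

Draw $u$ uniformly from the unit sphere of $\mathbb R^{d'}$. Independently, draw $Y_1,\dots,Y_I$ i.i.d. uniform on $[-1,1]$. The states are a *hub* $x_\circ$, an absorbing state $\bot$, and *gates* $x=(i,\omega)\in[I]\times\{\pm1\}$. For a gate, put
$$Y(x)=\omega Y_i,\qquad v(x)=1-\alpha+\alpha Y(x)\in[1/2,1].$$

Let $e_0,e_1,e_2$ be the first three basis vectors, and identify $\mathbb R^{d'}$ with the remaining coordinates. Every episode starts at the hub.

- **Hub.** The action set is the convex hull of $u$ and the centered ball of radius $\rho$ in $\mathbb R^{d'}$. Action $a$ has feature $(e_1+a)/\sqrt2$ and reward $1$. It leads to gate $x$ with probability $(1+tY(x))/(2I)$, where $t=\gamma\langle u,a\rangle$ is called the *tilt*.
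- **Gate $x$.** The actions are $z\in[0,v(x)]$. Action $z$ has feature $ze_2+(1-z)e_0$ and reward $0$. It leads to the hub with probability $z$ and to $\bot$ otherwise.
- **State $\bot$.** There is one action, with feature $e_0$ and reward $0$.

The hub's transition probabilities sum to one because $\sum_xY(x)=0$. The MDP is linear with $\theta_h=\sqrt2e_1$ and
$$\mu_h=e_0\delta_\bot+e_2\delta_{x_\circ}+\frac{\sqrt2}{2I}\sum_{x}\big(e_1+\gamma Y(x)u\big)\delta_x .$$
For $|f|\le1$ we have $\|\int f\,d\mu_h\|^2\le 1+1+2+2\le d$, as required.

### 4.2 Optimizer Details

The update rule relies on the following form of rejection sampling.

**Lemma 4.1 (Selection).** Let $S$ be a finite set and let $\Delta\in\mathbb R^S$ satisfy $\|\Delta\|^2\le b/4$. Let $G_1,\dots,G_J$ be independent standard Gaussian vectors in $\mathbb R^S$, where $J=\lceil2Le^{b/4+L}\rceil$. There is a randomized choice of $j$ for which the law of $G_j$ is within total variation distance $2e^{-L}$ of $\mathcal N(\Delta,\mathrm{Id})$.

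*Proof.* Let $p$ and $q$ be the densities of $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(\Delta,\mathrm{Id})$. Put $A=e^{b/4+L}$ and $f=\min(q,Ap)$. Since $\mathbb E_q[q/p]=e^{\|\Delta\|^2}$, Markov's inequality gives
$$\int f\ge1-\Pr\nolimits_q(q/p>A)\ge1-e^{-L}.$$
Accept each $G_j$ with probability $f(G_j)/(Ap(G_j))$. Choose the first accepted index, or $j=1$ if there is none.

Each trial succeeds with probability at least $1/(2A)$, so all trials fail with probability at most $e^{-L}$. An accepted vector has density $f/\int f\ge f$. The law of $G_j$ therefore dominates $(1-e^{-L})f$. This function is at most $q$ and has mass at least $1-2e^{-L}$. ∎

**The lists.** Draw independent standard Gaussians $G_{h,k,j}(x)$ for all $h\in[H]$, $k\in[K]$, $j\in[J]$ and gates $x$. The list for stage $h$ is indexed by $\psi=(k,j)$. Write a query as $w=(w_0,w_1,w_2,w')$ with $w'\in\mathbb R^{d'}$.

At the hub, every map in the list is exact. It returns $u$ if $\langle w',u\rangle>\rho\|w'\|$, and $\rho w'/\|w'\|$ otherwise, with $0/0=0$.

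At a gate, $O_{h,\psi}$ returns $z=0$ if $w_2\le w_0$. Otherwise it returns
$$z=v(x)-\varepsilon\,\xi\big(G_{h,\psi}(x)\big),\qquad \xi(g)=\mathrm{clip}_{[1/4,\,1/2]}\big(3/8-\sigma g\big).\tag{1}$$

**The update rule.** Suppose the agent reaches a gate at stage $h$ of episode $k$. Let $S$ be the set of gates visited at stage $h$ so far, including this one. For $x\in S$, let $t_x$ be the tilt that led to the first such visit, clipped to $[-\gamma\rho\rho',\gamma\rho\rho']$. Define
$$\Delta(x)=-\frac{\alpha\,t_x\,(1-Y(x)^2)}{2\varepsilon\sigma}.\tag{2}$$
The choice of $\gamma$ gives $|\Delta(x)|\le\frac12\sqrt{\bar b/K}\le\frac12$, and hence $\|\Delta\|^2\le b/4$.

The rule applies Lemma 4.1 to the restrictions of $G_{h,k,1},\dots,G_{h,k,J}$ to $S$, and activates $\psi_h=(k,j)$. At all other states it leaves the index unchanged.

**Proposition 4.2.** This is an $(\varepsilon,b)$-optimizer.

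*Proof.* Only the answer (1) is inexact. It is feasible, and its error is $(w_2-w_0)\varepsilon\xi\le\varepsilon(w_2-w_0)v(x)$, which is $\varepsilon$ times the range of the objective. Since $3KL\le e^L$ and $b\ge5L$, each list has size
$$KJ\le3KL\,e^{b/4+L}\le e^{b/4+2L}\le e^{0.65b}\le2^b.\qquad∎$$

**Remark 4.3.** For $w_2\ne w_0$, the answers at a gate can be produced by projected gradient ascent in which only the starting point depends on $\psi$. Write $z=v(1-a^2)$ with $a\in[0,1]$. Start at $a_0=\sqrt{\xi/v}\in[1/2,1]$. Take $t^*$ steps of size $\eta/(2v|w_2-w_0|)$, where $\eta\le1/2$ and $(1-\eta)^{2t^*}=\varepsilon$.

If $w_2>w_0$, the final iterate is $\sqrt\varepsilon\,a_0$, which gives (1). If $w_2<w_0$, it is $1$, because $(1+\eta)^{t^*}\ge\varepsilon^{-1/4}\ge2$.

### 4.3 Analysis

**Proposition 4.4.** Let $|t|\le1$ and let $Y_0$ be uniform on $[-1,1]$. Given $Y_0$, choose $\omega\in\{\pm1\}$ with probability $(1+t\omega Y_0)/2$. Put
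$$Y=\omega Y_0,\qquad Z=Y-t(1-Y^2)/2 .$$
Then $\omega$ and $Z$ are independent, and uniform on $\{\pm1\}$ and $[-1,1]$ respectively.

*Proof.* The joint density of $(\omega,Y)$ is $\frac12\cdot\frac{1+ty}2$. Thus $Y$ is independent of $\omega$ and has distribution function $F(y)=\frac{1+y}2-\frac{t(1-y^2)}4$. Finally, $Z=2F(Y)-1$. ∎

**Definition 4.5 (Blank experiment).** The learner interacts with the following simulator, which does not involve $u$.

- A call at the hub is answered with the action $\rho w'/\|w'\|$.
- After the hub, the next gate is uniform. This visit receives a fresh mark $Z$, uniform on $[-1,1]$.
- Whenever a gate is reached at stage $h$, every gate visit so far at stage $h$ receives a fresh $W\sim\mathcal N(0,1)$.
- A call at a gate visit is answered with $z=0$ if $w_2\le w_0$. Otherwise it is answered with
$$z=1-\alpha+\alpha Z-\varepsilon\,\xi(W).\tag{3}$$

Features, rewards and transitions out of gates are as in Section 4.1.

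**Lemma 4.6 (Indistinguishability).** Average over $(u,Y,G)$. The learner's transcripts in the real and blank experiments are then within total variation distance $1/T$.

*Proof.* **Step 1: an intermediate experiment.** The vectors $G_{h,k,1},\dots,G_{h,k,J}$ are unused before the update at $(k,h)$, so they are independent of everything that precedes it. Afterwards, only the restriction of the selected vector to $S$ is used. Indeed, the index changes again as soon as another gate is reached at stage $h$.

Replace that restriction, at every update, by a fresh draw from $\mathcal N(\Delta,\mathrm{Id})$. There are at most $T$ updates. By Lemma 4.1, this changes the law of the transcript by at most $2Te^{-L}$.

**Step 2: bad events.** Adjoin an independent uniform $u$ to the blank experiment, and consider four events:

- (a) some call at the hub has $\langle w',u\rangle>\rho\|w'\|$;
- (b) some action played at the hub has $|\langle u,a\rangle|>\rho\rho'$;
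- (c) two gate visits have the same index $i$;
- (d) some $W$ has $|W|>\sqrt{2L}$.

In the blank experiment, all queries and actions are independent of $u$, and hub actions have norm at most $\rho$. For a fixed unit vector $e$ and $y\ge0$, the spherical cap bound gives $\Pr(\langle u,e\rangle>y)\le e^{-d'y^2/2}$.

Hence (a) has probability at most $e^{-L}$, and it is impossible if $\rho=1$. Similarly, (b) has probability at most $2Te^{-L}$. Event (c) has probability at most $T^2/I=T^2e^{-L}$. At most $T^2$ variables $W$ are drawn, so (d) has probability at most $2T^2e^{-L}$.

**Step 3: coupling.** We couple the intermediate and blank experiments until the first bad event. We use the same $u$ and the same learner randomness in both, and we reveal $Y_i$ only when index $i$ is visited.

Calls at the hub have the same answers unless (a) occurs. After a hub action, the index $i$ is uniform in both experiments. Unless (c) occurs, $Y_i$ is still uniform given the past, because the past depends only on the entries of visited gates.

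By Proposition 4.4, we can give both experiments the same gate $x$ and take the blank mark to be
$$Z=Y(x)-t(1-Y(x)^2)/2,$$
where $t$ is the tilt. Unless (b) occurs, $t_x=t$. Then (2) gives
$$\alpha Y(x)+\varepsilon\sigma\Delta(x)=\alpha Z.\tag{4}$$

At each update, couple the Gaussian draws by $G(x)=\Delta(x)+W$. Unless (d) occurs, both $|W|$ and $|G(x)|$ are at most $\sqrt{2L}+\frac12\le 2\sqrt L=1/(8\sigma)$. The clipping in $\xi$ is then inactive, and (4) shows that the answers (1) and (3) are equal. Transitions out of gates can be coupled identically, since the actions played agree.

The total variation distance is therefore at most $(1+4T+3T^2)e^{-L}\le 8T^2e^{-L}=1/T$. ∎

*Proof of Theorem 3.3.* Rewards are collected only at the stages $2j+1$ with $0\le j\le n$.

**Bounding the optimal value.** Consider the policy that plays $u$ at the hub and $v(x)$ at each gate. It returns to the hub with probability $1-\alpha+\alpha\gamma I^{-1}\sum_iY_i^2$. This quantity has mean $\bar p=1-\alpha+\alpha\gamma/3$. By Jensen's inequality,
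$$\mathbb E\,V_1^*(x_\circ)\ge\sum_{j=0}^n\bar p^{\,j}.$$

**Bounding the learner's return.** In the blank experiment, every answer at a gate is at most $1-\alpha+\alpha Z-\varepsilon/4$. The mark $Z$ is fresh and has mean zero. So, given the past, the learner returns to the hub with probability at most $p=1-\alpha-\varepsilon/4$.

The total reward lies in $[0,T]$. By Lemma 4.6, the expected total reward in the real experiment is at most $K\sum_{j=0}^np^j+1$.

**Combining the bounds.** Put $\delta=\alpha\gamma/3+\min(\varepsilon/4,\alpha)$. Then $0\le p\le\bar p-\delta$ and $\bar p-\delta\ge1-\frac1{2n}$. For $1\le j\le n$,
$$\bar p^{\,j}-p^j\ge j\delta\Big(1-\frac1{2n}\Big)^{j-1}\ge \frac{j\delta}2 .$$
Summing over $j$ gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{K\delta n^2}{4}-1=\frac{Kn\gamma}{48}+\frac K{16}\min\{\varepsilon n^2,n\}-1.\tag{5}$$

Since $d'\ge d/2$ and $L\le5\ln T\le5\ln N$, we have $\sigma/(\rho\rho')\ge cD/\ln T$. Therefore
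$$Kn\gamma\ge c\min\big\{T,\ \varepsilon H^2D\sqrt{K\bar b}/\ln T\big\}.$$
This proves the bound on average over $(u,Y,G)$, and hence for some fixed realization.

For the last claim, take $\gamma=0$ and use the single maximizer with $G\equiv0$. The next gate is then uniform, and every answer at a gate is at most $v(x)-\varepsilon/4$. The learner returns to the hub with probability at most $p$, so (5) holds with $\gamma=0$. ∎

## 5 Regret Analysis

In this section, we show that a randomized value iteration attains the lower bound, up to logarithmic factors and $R_0$. Its queries come in opposite pairs, which converts relative error into bounded absolute error. They also lie on a finite grid, which permits a union bound although the optimizer may be discontinuous in $w$.

Set
$$s=\min\big\{d+\lceil\ln T\rceil,\ \lfloor\tfrac12\log_5N\rfloor\big\},\qquad \zeta=(dsK)^{-1/2},$$
$$M=30\big(3+\sqrt{d/s}\big),\qquad \beta=C_0H\sqrt{ds\iota}+2\varepsilon H\sqrt{\bar b},$$
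where $C_0\ge1$ is a sufficiently large universal constant. Since $N\ge T^6$ and $T\ge3$, we have $\lfloor\frac12\log_5N\rfloor\ge\frac15\ln N$. Thus $s\ge\ln T$ and $s\ge\frac15\min(d,\ln N)$.

Fix a $1/2$-net $\mathcal G$ of the unit sphere of $\mathbb R^s$ with $|\mathcal G|\le5^s$. It satisfies $\max_{g\in\mathcal G}\langle g,y\rangle\ge\|y\|/2$ for all $y$. Write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$.

---

**Algorithm 1** Randomized Value Iteration with a Retrained Optimizer

For each episode $k=1,\dots,K$:

1. Receive $x_1^k$ and set $\hat V_{H+1}^k=0$.
2. For $h=H,\dots,1$:
   - Compute $\Lambda_h^k=\mathrm{Id}+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ and
   $$\hat w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h(x_h^\tau,a_h^\tau)+\hat V_{h+1}^k(x_{h+1}^\tau)\big].$$
   - Draw $\Gamma\in\mathbb R^{d\times s}$ with independent standard Gaussian entries. Replace it by $0$ if $\|\Gamma\|_{\rm op}>\sqrt d+3\sqrt s$. Set $A_h^k=30s^{-1/2}(\Lambda_h^k)^{-1/2}\Gamma$.
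   - Round the entries of $\hat w_h^k$ and $A_h^k$ toward zero to multiples of $\zeta$, obtaining $\tilde w$ and $\tilde A$. Set $\mathcal W_h^k=\{\pm(\tilde w+\beta\tilde Ag):g\in\mathcal G\}$.
   - With $\psi_h$ the currently active index, define
   $$\hat V_h^k(x)=\min\Big\{H-h+1,\ \max_{w\in\mathcal W_h^k}\big\langle w,\phi(x,O_{h,\psi_h}(x,w))\big\rangle\Big\}.$$
3. For $h=1,\dots,H$, call the optimizer at $x_h^k$ with every $w\in\mathcal W_h^k$. Play the answer with the largest value $\langle w,\phi\rangle$.

---

The functions $\hat V_h^k$ are evaluated only at visited states. The number of calls is at most $2K^2H5^s\le2T^2\sqrt N\le N$.

For the analysis, put $V_{H+1}^k=0$ and define the exact counterparts
$$Q_h^k(x,a)=\min\Big\{H-h+1,\max_{w\in\mathcal W_h^k}\langle w,\phi(x,a)\rangle\Big\}\ge0,\qquad V_h^k(x)=\max_aQ_h^k(x,a).$$

**Proposition 5.1.** Whichever indices are active, $(1-2\varepsilon)V_h^k\le\hat V_h^k\le V_h^k$ and $Q_h^k(x_h^k,a_h^k)\ge(1-2\varepsilon)V_h^k(x_h^k)$.

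*Proof.* Fix $x$, and let $m=\max_{w,a}\langle w,\phi(x,a)\rangle$ be attained at $w^*\in\mathcal W_h^k$. Since $-w^*\in\mathcal W_h^k$, the objective for $w^*$ takes values in $[-m,m]$. The answer to $w^*$ therefore has value at least $(1-2\varepsilon)m$, and no answer has value above $m$. Truncating at $H-h+1$ preserves both inequalities. ∎

**Definition 5.2 (Model prediction error).** Let
$$l_h^k=r_h+\mathbb P_h\hat V_{h+1}^k-Q_h^k,\qquad \nu_h^k(x,a)=\|\phi(x,a)\|_{(\Lambda_h^k)^{-1}} .$$
Both $r_h+\mathbb P_h\hat V_{h+1}^k$ and $Q_h^k$ lie in $[0,H-h+1]$, so $|l_h^k|\le H$.

**Lemma 5.3 (Concentration).** There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $k,h,x,a$,
$$\big|\langle\hat w_h^k,\phi(x,a)\rangle-(r_h+\mathbb P_h\hat V_{h+1}^k)(x,a)\big|\le\beta\,\nu_h^k(x,a).$$

*Proof.* For a function $f$ on states, define
$$S_h^k(f)=\Big\|\sum_{\tau<k}\phi_h^\tau\big[f(x_{h+1}^\tau)-\mathbb P_hf(x_h^\tau,a_h^\tau)\big]\Big\|_{(\Lambda_h^k)^{-1}} .$$
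Suppose $f$ is fixed and has values in $[0,R]$. The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability at least $1-\delta$,
$$S_h^k(f)^2\le R^2\big(d\ln K+\ln(1/\delta)\big)\quad\text{for all }k\le K.\tag{6}$$

We have $\|\hat w_h^k\|\le T$ and $\|A_h^k\|_{\rm op}\le M$. Hence $\mathcal W_{h+1}^k$ belongs to a deterministic family of size at most
$$\big(1+2\max(T,M)/\zeta\big)^{d(s+1)}\le e^{Cds\iota}.$$
The function $V_{h+1}^k$ is determined by $\mathcal W_{h+1}^k$ and has values in $[0,H]$. The function $e=V_{h+1}^k-\hat V_{h+1}^k$ is determined by $\mathcal W_{h+1}^k$ and one of at most $2^b$ indices. By Proposition 5.1, it has values in $[0,2\varepsilon H]$.

Apply (6) with a union bound over both families and all stages. With probability at least $1-1/T$,
$$S_h^k(V_{h+1}^k)\le CH\sqrt{ds\iota},\qquad S_h^k(e)\le2\varepsilon H\big(C\sqrt{ds\iota}+\sqrt b\big).$$

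We also always have $S_h^k(e)\le2\varepsilon H\sqrt K$. This holds because the matrix $\Phi$ with rows $(\phi_h^\tau)^\top$ satisfies $\Phi(\Lambda_h^k)^{-1}\Phi^\top\preceq\mathrm{Id}$. Together these bounds give
$$S_h^k(\hat V_{h+1}^k)\le CH\sqrt{ds\iota}+2\varepsilon H\sqrt{\bar b}.$$

Finally, $r_h+\mathbb P_h\hat V_{h+1}^k=\langle w^\circ,\phi\rangle$, where $w^\circ=\theta_h+\int\hat V_{h+1}^k\,d\mu_h$ has norm at most $H\sqrt d$. The normal equations give
$$\|\hat w_h^k-w^\circ\|_{\Lambda_h^k}\le S_h^k(\hat V_{h+1}^k)+\|w^\circ\|\le\beta .$$
The claim follows by Cauchy–Schwarz. ∎

**Lemma 5.4 (Error bound and optimism).** On $\mathcal E$, at every $(x,a)$,
$$-\beta(3+M)\,\nu_h^k\ \le\ l_h^k\ \le\ H\cdot\mathbf 1\big\{\|(A_h^k)^\top\phi\|<6\nu_h^k\big\}.$$
For each fixed $(x,a)$, the indicator equals one with probability at most $2/T$, conditionally on everything that precedes the draw of $\Gamma$.

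*Proof.* Drop the indices and put $y=r_h+\mathbb P_h\hat V_{h+1}^k$. Since $\Lambda\preceq K\,\mathrm{Id}$, we have $\|\phi\|\le\sqrt K\,\nu$. By the choice of $\zeta$, rounding changes each of $\langle\hat w,\phi\rangle$ and $\langle Ag,\phi\rangle$ by at most $\nu$. As $\beta\ge1$, Lemma 5.3 gives, for every $g\in\mathcal G$,
$$\big|\langle\tilde w+\beta\tilde Ag,\phi\rangle-y-\beta\langle Ag,\phi\rangle\big|\le3\beta\nu .$$

We have $y\ge0$ and $\|A^\top\phi\|\le M\nu$. Thus $Q\le y+\beta(3+M)\nu$, which is the first inequality.

If $\|A^\top\phi\|\ge6\nu$, then some $g\in\mathcal G$ has $\langle Ag,\phi\rangle\ge3\nu$. Thus $Q\ge\min\{H-h+1,y\}=y$. Together with $l\le H$, this is the second inequality.

Before $\Gamma$ is truncated, $\|A^\top\phi\|^2$ has the law of $900\,\nu^2\chi_s^2/s$. The Chernoff bound gives $\Pr(\chi_s^2<s/25)\le(e/25)^{s/2}\le e^{-s}$. Truncation occurs with probability at most $e^{-2s}$, by the Gaussian bound $\Pr(\|\Gamma\|_{\rm op}>\sqrt d+\sqrt s+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). The claim follows from $s\ge\ln T$. ∎

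*Proof of Theorem 3.4.* Let $a^*=\pi_h^*(x)$. By Definition 5.2 and Proposition 5.1,
$$V_h^*(x)-V_h^k(x)\le(Q_h^*-Q_h^k)(x,a^*)\le\big[l_h^k+\mathbb P_h(V_{h+1}^*-V_{h+1}^k)\big](x,a^*)+2\varepsilon H .$$
Along the learner's trajectory, the same two facts give
$$V_h^k(x_h^k)\le\big[r_h+\mathbb P_hV_{h+1}^k-l_h^k\big](x_h^k,a_h^k)+2\varepsilon H .$$
The functions $V_h^k$ are fixed before the transitions of episode $k$ are drawn. Unrolling both inequalities and taking expectations yields
$$\mathbb E\,\mathrm{Regret}(K)\le4\varepsilon H^2K+\underbrace{\mathbb E\sum_{k,h}\mathbb E_{\pi^*}\big[l_h^k(x_h,a_h)\mid x_1=x_1^k\big]}_{(i)}+\underbrace{\mathbb E\sum_{k,h}-l_h^k(x_h^k,a_h^k)}_{(ii)} .$$

**Bound for term (i).** The law of $(x_h,a_h)$ under $\pi^*$ is determined by $x_1^k$, which is revealed before $\Gamma$ is drawn. By Lemma 5.4, the contribution on $\mathcal E$ is at most $T\cdot H\cdot2/T$. The complement of $\mathcal E$ contributes at most $H$. Thus $(i)\le3H$.

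**Bound for term (ii).** The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_k\nu_h^k(x_h^k,a_h^k)^2\le2d\ln(1+K)$. By Lemma 5.4 and Cauchy–Schwarz,
$$(ii)\le H+\beta(3+M)H\sqrt{2dK\ln(1+K)} .$$

It remains to simplify. We have $3+M\le93(1+\sqrt{d/s})$. The upper and lower bounds on $s$ give, respectively,
$$\big(1+\sqrt{d/s}\big)\sqrt{ds\iota}\le Cd\iota,\qquad \big(1+\sqrt{d/s}\big)\sqrt d\le CD .$$
Substituting the value of $\beta$, we obtain $(ii)\le C\iota^{3/2}R_0+C\sqrt\iota\,\varepsilon H^2D\sqrt{K\bar b}$. ∎

## 6 Conclusion

For a black-box optimizer, accuracy alone does not determine regret. The number of bits that retraining can change and the number of calls matter too, and Corollary 3.5 gives the dependence on all three.

The result has three limits. First, the update rule in the lower bound is adversarial and acts within an episode. We do not claim that ordinary actor training behaves this way, and the case of updates only between episodes remains open. Second, a learner that can freeze the optimizer, or increase its accuracy at will, is outside the model. Under the PL hypothesis of PETS with condition number $\kappa$, about $\kappa\ln d$ further gradient steps offset the factor $d$. Third, we do not claim that the additive term $R_0$ is optimal.
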